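# Provably Efficient Off-Policy Imitation Learning in Continuous Control without Compounding Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

*Adversarial Imitation Learning (AIL)* spends environment interactions in order to avoid the compounding errors of behavioral cloning. It is used mostly in continuous control, where these errors can be exponential in the horizon $H$ for every offline learner. In this work, we determine how much interaction removes them. We consider unknown smooth dynamics and an expert that stabilizes its own trajectories. For deterministic systems, an algorithm that reuses its entire replay buffer brings the AIL objective down to $H\cdot O(\epsilon+\log|\Pi|/N_E+\log|\mathcal F|/K)$ with $N_E$ demonstrations and $K$ episodes. Here $\epsilon$ is the approximation error of the policy class $\Pi$. The model class $\mathcal F$ only has to meet a fixed tolerance that does not depend on $\epsilon$, $H$ or the state dimension. No expert queries, resets to chosen states, controllability or eluder-type conditions are needed. The rate is minimax optimal up to factors logarithmic in $1/\epsilon$, and the guarantee extends to noisy dynamics. Without smoothness, a model-free adversarial algorithm still avoids compounding for globally stabilizing experts. Its cost is exponential in the action dimension, and we prove that this is unavoidable.

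## 1 Introduction

In *Imitation Learning (IL)*, an agent must match an expert's performance from demonstrations alone. Behavioral cloning regresses actions on states, so its small errors can move the agent to states where it makes larger ones. *Adversarial Imitation Learning (AIL)* (Ho & Ermon, 2016) lets the agent act in the environment and minimizes its performance gap under the worst reward in a class. Off-policy variants, which train on a replay buffer, are among the most sample efficient IL methods in continuous control (Kostrikov et al., 2019).

Chen et al. (2024) set out to explain this efficiency. They proved convergence in tabular and linear models when the buffer is limited to the last $o(\sqrt K)$ of $K$ policies. They also observed that full replay works in practice, and that their theory does not cover their own continuous control experiments.

Continuous control poses a difficulty that tabular models do not have. There, cloning errors grow at most quadratically in the horizon (Rajaraman et al., 2020). With continuous actions, Simchowitz et al. (2025) proved that they can grow exponentially for every offline learner, even when the dynamics are smooth and the expert is smooth and stabilizing. The demonstrations do not show how to recover from an error. Learning this by interaction appears circular: the agent needs a stabilizing policy to collect data near the expert, and it needs such data to find a stabilizing policy.

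We therefore ask: *can a modest number of the agent's own episodes remove exponential compounding in an unknown nonlinear system, and how many are needed?* Our contributions are as follows.

1. We give an off-policy algorithm with full replay whose final policy tracks the expert to within a constant multiple of its supervised error. For deterministic dynamics, tracking fails with probability $O(\log|\Pi|/N_E+\log|\mathcal F|/K)$. This bound has no factor of the horizon or the dimensions (Theorem 4.7).
2. We prove a lower bound that matches this rate up to logarithmic factors (Theorem 4.10). We also show that truncating the buffer forfeits the rate (Proposition 4.11).
3. We identify the role of smoothness. Merely Lipschitz systems with $m$-dimensional actions can require $2^{\Omega(m)}/H$ episodes (Theorem 4.12). For globally stabilizing experts, a model-free adversarial algorithm needs only $2^{O(m)}$ times a polynomial (Theorem B.1).

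## 2 Related Work

Guarantees for AIL with unknown dynamics are well developed in tabular models (Shani et al., 2022; Xu et al., 2023; Chen et al., 2024). With general function classes, Xu et al. (2024) and Li et al. (2025) bound the interaction cost by eluder-type dimensions. Such dimensions can be exponential even for shallow networks (Dong et al., 2021). Zhou et al. (2026) obtain fast rates for a regularized gap. Wu et al. (2025) bound the gap by score-matching errors and the error of a reinforcement learning subroutine. Ross & Bagnell (2012) and Ren et al. (2024) fit models to expert and learner data together. Their analyses use statistical distances, as does the analysis of cloning by Foster et al. (2024). These distances are maximal between any two distinct deterministic predictions, so they do not control the effect of small Euclidean errors.

The closest line of work studies imitation through control-theoretic stability. Tu et al. (2022) constrain the learned policy to stabilize the system, and Simchowitz et al. (2025) note that known dynamics circumvent their lower bounds. With unknown and possibly unstable dynamics, positive results rely on additional access:

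- queries to the expert (Ross et al., 2011; Xia et al., 2026);
- derivatives of the expert's policy (Pfrommer et al., 2022);
- an oracle for stabilizing gains (Block et al., 2023);
- demonstrations recorded with injected noise (Zhang et al., 2025).

We use ordinary demonstrations and the agent's own episodes. To our knowledge, no polynomial interaction bound was known in this setting.

Several ingredients come from earlier work. Zhang et al. (2025) observed that only directions excited by action noise need supervision, and we apply this idea to the dynamics. Sampling a model and running its policy with added noise is the scheme of Muehlebach et al. (2025), who study reinforcement learning under a persistence of excitation assumption. Sampling a consistent hypothesis is the randomized halving method (Maass, 1991). Our test for noisy dynamics is a Scheffé-type tournament (Devroye & Lugosi, 2001). The new step is a total ordering of the models at each initial condition, such that any model's episode is likely to refute each invalid model ranked no higher (Theorem 4.5). This ordering takes the place of an exploration assumption.

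## 3 Preliminaries

We write $[n]=\{1,\dots,n\}$ and use $\|\cdot\|$ for the Euclidean and spectral norms. For a sequence $v=\{v_h\}$, let $|v|=\max_h\|v_h\|$. For a sequence of maps, $\|\cdot\|_\infty$ is the supremum over steps and arguments.

**Continuous control.** States are $x\in\mathbb R^d$, actions are $u\in\mathbb R^m$, and $y=(x,u)$. An episode $y_1,\dots,y_H$ follows
$$x_{h+1}=f^\star_h(x_h,u_h)+w_h,$$
where $f^\star$ is unknown. The *initial condition* $z=(x_1,w_1,\dots,w_{H-1})$ is drawn afresh in each episode from an unknown law $\nu$ on a known set $\mathcal Z$. The agent observes only states and actions. The noise satisfies
$$\mathbb E\big[e^{\langle a,w_h\rangle}\mid x_1,w_1,\dots,w_{h-1}\big]\le e^{s^2\|a\|^2/2}\quad\text{for all }a.$$
It may be degenerate, and $s=0$ is the deterministic case.

**Adversarial imitation learning.** The agent receives $N_E$ independent trajectories of an expert $u_h=\pi^E_h(x_h)$. It then runs $K$ episodes without rewards or further access to the expert. Let $\mathcal R$ contain all rewards $r=\{r_h\}$ in which each $r_h$ is a 1-Lipschitz function of $y$ with values in $[0,1]$. Let $J(\pi,r)$ be the expected total reward of $\pi$.

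**Definition 3.1 (AIL gap and regret).** For a policy $\pi$, and for the policies $\pi^{(1)},\dots,\pi^{(K)}$ used during learning,
$$\mathrm{Gap}(\pi)=\sup_{r\in\mathcal R}\big[J(\pi^E,r)-J(\pi,r)\big],\qquad \mathrm{Regret_{AIL}}=\sup_{r\in\mathcal R}\sum_{k=1}^K\big[J(\pi^E,r)-J(\pi^{(k)},r)\big].$$

Fix constants $L,C\ge1$ and $\rho\in(0,1)$.

**Definition 3.2 (Smoothness and stability).** A map is *smooth* if it and its Jacobian are $L$-Lipschitz. Given a deterministic Markov policy $\pi$, a model $f$ and $z\in\mathcal Z$, let $A_h$ be the Jacobian of $x\mapsto f_h(x,\pi_h(x))$ along the trajectory of $\pi$ in $f$ driven by $z$. The pair $(\pi,f)$ is *$\rho$-stable* if $\|A_{h-1}\cdots A_t\|\le C\rho^{h-t}$ for all $t\le h\le H$ and all $z\in\mathcal Z$.

**Assumption 3.3.** The maps $f^\star_h$ and $\pi^E_h$ are smooth, and $(\pi^E,f^\star)$ is $\rho$-stable.

This stability condition is local and concerns only the expert's own trajectories. The system may be open-loop unstable and uncontrollable. Choose a probe size $\sigma$ and define
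$$\bar\rho=\frac{1+\rho}2,\qquad \Gamma=\frac{18L^2C}{1-\rho},\qquad 0<\sigma\le\frac{\Gamma^{-21}}{\sqrt m},\qquad \eta=\frac{\Gamma^{-9}\sigma}{\sqrt m}.$$

**Assumption 3.4.** The agent has finite classes $\Pi$ and $\mathcal F$ of smooth policies and smooth models. Some $\pi^\circ\in\Pi$ satisfies $\|\pi^\circ-\pi^E\|_\infty\le\epsilon\le\sigma$. Some $f^\circ\in\mathcal F$ satisfies $\|f^\circ-f^\star\|_\infty\le\eta$.

**Remark.** The agent knows $L,C,\rho,\epsilon$ and $s$. With the largest $\sigma$, the model tolerance is $\eta=\Gamma^{-30}/m$, however small $\epsilon$ is. Infinite classes are handled by taking covers. For a bounded, Lipschitz-parametrized family with $P$ parameters, this gives $\log|\mathcal F|=O(P\log(\Gamma m))$. We have not optimized the powers of $\Gamma$.

## 4 Off-Policy Imitation Learning in Continuous Control

Our algorithm takes its precision from the demonstrations. It uses interaction only to decide which of the policies that fit them is stabilizing. It controls all rewards in $\mathcal R$ at once, so it needs no reward updates.

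Call $(\pi,f)\in\Pi\times\mathcal F$ *admissible* if it is $\bar\rho$-stable and $\pi$ matches every demonstrated action to within $\epsilon$.

> **Algorithm 1: Imitation with Full Replay**
>
> 1. Let $\mathcal F_1$ contain the models that belong to an admissible pair. For each $f\in\mathcal F_1$, fix such a pair $(\pi^f,f)$.
> 2. For $k=1,\dots,K$:
>    - *Policy update.* Draw $f$ uniformly from $\mathcal F_k$. Run one episode with $u_h=\pi^f_h(x_h)+\xi_h$, where all coordinates of $\xi$ are independent and uniform on $\{\pm\sigma/\sqrt m\}$.
>    - *Model update.* Add the episode to the buffer. Let $\mathcal F_{k+1}$ contain the models of $\mathcal F_k$ that pass the test of Section 4.1 on the whole buffer. Stop if none does.
> 3. Return $\pi^g$ for any $g\in\mathcal F_{K+1}$.

Proofs not given in this section are in Appendix A.

### 4.1 Convergent Imitation with Full Replay

Assumptions 3.3 and 3.4 are in force throughout this subsection.

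**Policy updates.** We first check that the initialization keeps the accurate model.

**Lemma 4.1.** The pair $(\pi^\circ,f^\circ)$ is admissible. In particular, $f^\circ\in\mathcal F_1$.

Fix $z$. Let $y^E(v)$ be the trajectory of the true system under $u_h=\pi^E_h(x_h)+v_h$, and let $y^E=y^E(0)$. For a model $f$ and a step $h<H$, define
$$\phi^f_h(v)=(f_h-f^\star_h)\big(y^E_h(v)\big).$$
This is the model error at points reachable by perturbing the expert's actions.

**Definition 4.2 (Validity time).** The model $f$ is *valid* at step $h$ if $\|\phi^f_h(0)\|\le\Gamma^{-3}$ and $\|\nabla\phi^f_h(0)\|\le\Gamma^{-6}$. Let $T_f(z)$ be the first step at which $f$ is not valid, or $H$ if there is none.

Validity times appear only in the analysis. The *cloning error* of a policy $\pi$ at $z$ is the sequence $e_h=\pi_h(x^E_h)-u^E_h$. The next lemma shows that this error does not compound before the validity time. The size of the model error does not enter the bound.

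**Lemma 4.3.** Let $(\pi,f)$ be admissible and let $T\le T_f(z)$. Truncate all sequences at step $T$, and suppose $|e|,|\xi|\le\Gamma^{-8}$. Let $y$ be the trajectory of the true system under $u_h=\pi_h(x_h)+\xi_h$, and set $v_h=u_h-\pi^E_h(x_h)$. Then
$$|y-y^E|\le\Gamma\,|\xi+e|\qquad\text{and}\qquad |v|\le\tfrac14\Gamma^2\,|\xi+e|.$$

**Model updates.** Fix $\delta\in(0,1)$ and set
$$\ell=1+\log(|\mathcal F|/\delta),\qquad \beta=1+16s^2\ell/\eta^2 .$$
If $s=0$, a model passes the test when it predicts every transition in the buffer to within $\eta$. If $s>0$, define
$$S(f,g)=\sum\Big\langle x_{h+1}-\frac{f_h(y_h)+g_h(y_h)}2,\ \frac{g_h(y_h)-f_h(y_h)}{\|g_h(y_h)-f_h(y_h)\|}\Big\rangle ,$$
where the sum runs over buffer transitions with $\|g_h(y_h)-f_h(y_h)\|\ge3\eta$. The model $f$ passes when $S(f,g)\le2s^2\ell/\eta$ for every $g\in\mathcal F$.

An episode *exposes* a model $g$ if $\|g_h(y_h)-f^\star_h(y_h)\|\ge4\eta$ at some step $h<H$.

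**Lemma 4.4.** With probability at least $1-\delta$, the model $f^\circ$ is never removed, and every $g$ is exposed in at most $\beta$ of the episodes $k$ for which $g\in\mathcal F_k$.

The next result resolves the circularity described in the introduction. A policy may fail later in the episode, but until then it tests every other model, in every direction that matters.

**Theorem 4.5.** Fix $z$, and let $(\pi,f)$ be admissible with $|e|\le\sigma$. Let $g\in\mathcal F$ satisfy $T_g(z)\le T_f(z)$ and $T_g(z)<H$. Then the probed episode of $\pi$ exposes $g$ with probability at least $1/6$ over $\xi$.

Of two independently sampled models, the first is ranked at least as high as the second with probability at least one half. A round that is likely to fail is therefore likely to expose many models. To state this, call an admissible pair *faithful* at $z$ if $|e|\le\sigma$, and *successful* at $z$ if in addition $T_f(z)=H$. Let $q_k$ be the probability that $(\pi^f,f)$ is not successful at $z$, for $f$ uniform on $\mathcal F_k$ and an independent $z\sim\nu$.

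**Theorem 4.6.** Fix the demonstrations, and suppose that every pair $(\pi^f,f)$ is faithful with $\nu$-probability at least $1-p$. With probability at least $1-3\delta$, the set $\mathcal F_{K+1}$ is nonempty,
$$\sum_{k=1}^Kq_k\le2pK+48\beta\ell,\qquad\text{and}\qquad \nu(T_g<H)\le2p+\frac{72\beta\ell}K\quad\text{for all }g\in\mathcal F_{K+1}.$$

**Main result.** Combining Theorem 4.6 with a supervised learning bound gives our main guarantee.

**Theorem 4.7.** Let $p=\log(|\Pi|/\delta)/N_E$. With probability at least $1-4\delta$, Algorithm 1 returns a policy $\hat\pi\in\Pi$ whose trajectory $\hat y$ in the true system satisfies
$$\nu\big(|\hat y-y^E|>\Gamma\epsilon\big)\le3p+\frac{72\beta\ell}{K}.$$
Consequently,
$$\frac{\mathrm{Gap}(\hat\pi)}{H}\le\underbrace{\Gamma\epsilon}_{\text{approximation}}+\underbrace{\frac{3\log(|\Pi|/\delta)}{N_E}}_{\text{demonstrations}}+\underbrace{\frac{72\beta\,\big(1+\log(|\mathcal F|/\delta)\big)}{K}}_{\text{interactions}},$$
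where $\beta=1$ for deterministic dynamics.

*Proof.* A policy with $\nu(|e|>\epsilon)>p$ fits all demonstrations with probability at most $\exp(-pN_E)=\delta/|\Pi|$. Hence, with probability at least $1-\delta$, every admissible pair has $\nu(|e|>\epsilon)\le p$. Since $\epsilon\le\sigma$, Theorem 4.6 applies.

Let $\hat\pi=\pi^g$. Outside a set of measure $3p+72\beta\ell/K$, we have both $|e|\le\epsilon$ and $T_g=H$. There, Lemma 4.3 with $\xi=0$ gives $|\hat y-y^E|\le\Gamma\epsilon$. Driving both policies by the same $z$ gives the bound on the gap. ∎

The returned policy is deterministic, smooth and Markov. The model class does not appear in the demonstration term. Theorem 4.6 also does not use the finiteness of $\Pi$, so any other bound on the cloning error can be substituted.

**Proposition 4.8.** With probability at least $1-4\delta$, the randomized policies run by Algorithm 1 satisfy
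$$\mathrm{Regret_{AIL}}\le2HK(\Gamma\sigma+p)+48H\beta\ell.$$
If the agent instead commits to the output after $\lceil\sqrt{K\beta\ell}\rceil$ episodes, then with the same probability
$$\mathrm{Regret_{AIL}}\le HK(\Gamma\epsilon+3p)+74H\sqrt{K\beta\ell}.$$

*Proof.* By Lemma 4.3, the policy of round $k$ has gap at most $H(2\Gamma\sigma+q_k)$. Summing and using Theorem 4.6 gives the first bound. For the second, charge $H$ to each exploratory episode and apply Theorem 4.7 to the rest. ∎

Uniform sampling can be dropped at the price of one factor of $H$.

**Proposition 4.9.** Suppose that round $k$ uses an arbitrary admissible pair with model in $\mathcal F_k$, chosen from past data. With probability at least $1-3\delta$, every admissible pair $(\hat\pi,g)$ with $g\in\mathcal F_{K+1}$ satisfies
$$\nu\big(|\hat y-y^E|>\Gamma\epsilon\big)=O(p+H\beta\ell/K).$$

For deterministic dynamics, this variant makes one oracle call per episode. The call finds a policy that fits the demonstrations and stabilizes a model that fits the buffer.

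### 4.2 Limits of Sample Efficient Imitation

Theorems 4.10 and 4.12 below hold for all learners, including those that return randomized, history-dependent policies. Write $\lambda=\lceil\log_2(1/\epsilon)\rceil$, and read division by zero as $\infty$.

**Theorem 4.10.** There are absolute constants $L$ and $c_0>0$ with the following property. Take $d=3$, $m=1$, $s=0$, $C=1$, $\rho=1/2$ and $\sigma=\Gamma^{-21}$. Let $0<\epsilon\le\eta$, $H\ge2\lambda+4$ and $D\ge\lambda\log(8\lambda)$. For all $N_E,K\ge0$, there are classes with $\log|\Pi|,\log|\mathcal F|\le D$ such that every learner has
$$\mathbb E\,\mathrm{Gap}(\hat\pi)\ge c_0H\min\Big\{1,\ \epsilon+\frac D{N_E}+\frac{D}{K\lambda\log(8\lambda)}\Big\}$$
on some instance satisfying Assumptions 3.3 and 3.4.

Thus, for deterministic systems and classes of size at most $e^D$, Theorem 4.7 is optimal up to the factor $\lambda\log(8\lambda)$ in its last term.

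The case $K=0$ is a finite-class version of the offline lower bound of Simchowitz et al. (2025). For every $N_E$, the worst-case gap is $\Omega(H)$, even with $\epsilon=2^{-\Omega(H)}$ and $D=O(H\log H)$. On the same instances, Algorithm 1 reaches gap $H(\alpha+2^{-\Omega(H)})$ with $O(H\log H/\alpha)$ demonstrations and episodes.

The same instances show why the algorithm keeps the whole buffer.

**Proposition 4.11.** Modify Algorithm 1 so that $\mathcal F_{k+1}$ contains all models of $\mathcal F_1$ that pass the test on the last $W$ episodes, and so that the final model is drawn uniformly. In the setting of Theorem 4.10, for every $K$ there are classes, pairs $(\pi^f,f)$ and an instance for which
$$\mathbb E\,\mathrm{Gap}(\hat\pi)\ge c_0H\min\Big\{1,\frac{D}{W\lambda\log(8\lambda)}\Big\}.$$

A window of length $o(\sqrt K)$ therefore turns the $1/K$ term into one larger than $1/\sqrt K$.

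Finally, Theorem 4.7 fails if smoothness is weakened to Lipschitz continuity.

**Theorem 4.12.** Let $0<\epsilon\le1/2$, $H\ge2\lambda+4$ and $(K+1)H\le2^{m-3}$. For every $N_E$, there are classes $\Pi,\mathcal F$ of size $2^m$ such that every learner has $\mathbb E\,\mathrm{Gap}(\hat\pi)\ge H/8$ on some deterministic instance with these properties:

- all policies and models are $O(1)$-Lipschitz, and all policies take values in the unit ball;
- both classes have approximation error at most $\epsilon$;
- for every action sequence, $\|x_{h+1}-x^E_{h+1}\|\le8\|u_h-\pi^E_h(x_h)\|$.

Appendix B gives an upper bound that is also exponential in $m$, and that needs no model class.

## 5 Conclusion

We determined the amount of interaction needed to remove exponential compounding from imitation in smooth continuous control. The demonstrations pay only for supervised learning of the policy. The episodes pay only for a coarse model, at a rate that is optimal up to logarithms for deterministic systems. Full replay is what allows our algorithm to reach this rate.

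Our results are statistical, and we report no experiments. Finding an admissible pair is a nonconvex problem in general, and we do not analyze the gradient updates of Chen et al. (2024). We also leave open the optimal dependence on $\Gamma$ and on the noise level, and whether smooth systems admit a fully polynomial guarantee without a model class.

## A Proofs of Theorems and Lemmas in Section 4

### A.1 A Perturbation Lemma

Let $\Lambda=C/(1-\bar\rho)$, so that $\Gamma=9L^2\Lambda\ge18L^2$. Set $\kappa_0=2L$ and $\kappa_j=4L^3C\bar\rho^{\,j-1}$ for $j\ge1$. Since $1-\sqrt{\bar\rho}\ge(1-\bar\rho)/2$,
$$\sum_j\sqrt{\kappa_j}\le\sqrt{2L}+4L^{3/2}\Lambda\le\Gamma,\qquad\text{and hence}\qquad\sum_j\kappa_j\le\Gamma^2.\tag{1}$$

**Lemma A.1.** Let $(\pi,f)$ be smooth and $\bar\rho$-stable, and fix $z\in\mathcal Z$. For a perturbation $\theta=(v,\zeta)$, let $|\theta|=\max\{|v|,|\zeta|\}$ and let $y(\theta)$ be the trajectory
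$$u_h=\pi_h(x_h)+v_h,\qquad x_{h+1}=f_h(y_h)+w_h+\zeta_h.$$

(i) If $|\theta|,|\theta'|\le\Gamma^{-2}$, then $|y(\theta)-y(\theta')|\le\Gamma|\theta-\theta'|$.

(ii) Let $\varphi$ be a map whose Jacobian is bounded by $2L$ and is $2L$-Lipschitz. For each $h$ there are matrices $E_1,\dots,E_h$ with $\|E_t\|\le\kappa_{h-t}$ such that, whenever $|v|\le\Gamma^{-2}$,
$$\Big\|\varphi(y_h(v,0))-\varphi(y_h(0,0))-\sum_{t\le h}E_tv_t\Big\|\le\Gamma^4|v|^2.$$

Since $y_h$ depends only on $v_1,\dots,v_h$ and $\zeta_1,\dots,\zeta_{h-1}$, the lemma also applies to truncated sequences.

*Proof.* Let $\Psi_h(x,v)=f_h(x,\pi_h(x)+v)$. Let $G_h(x)$ be the Jacobian of $x\mapsto(x,\pi_h(x))$, which is bounded by $2L$ and is $L$-Lipschitz. By the chain rule, $\|\partial_v\Psi_h\|\le L$, and both partial Jacobians of $\Psi_h$ are $5L^3$-Lipschitz for the norm $\|x\|+\|v\|$. Write $\bar y=y(0,0)$.

(i) Put $\Delta_h=x_h(\theta)-x_h(\theta')$. We prove $\|\Delta_h\|\le4L\Lambda|\theta-\theta'|$ for all allowed $\theta,\theta'$ by induction on $h$. We have $\Delta_1=0$.

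Suppose the claim holds for all $t<h$. Comparing with the zero perturbation shows that $(x_t(\theta),v_t)$ and $(x_t(\theta'),v_t')$ lie within $5L\Lambda\Gamma^{-2}$ of $(\bar x_t,0)$. On this convex neighborhood,
$$\|\partial_x\Psi_t-A_t\|\le25L^4\Lambda\Gamma^{-2}\le1/(2\Lambda).$$
Therefore $\Delta_{t+1}=A_t\Delta_t+\varrho_t$, where
$$\|\varrho_t\|\le\|\Delta_t\|/(2\Lambda)+2L|\theta-\theta'|\le4L|\theta-\theta'|.$$
Unrolling the recursion and using stability gives the claim at $h$. Finally,
$$\|y_h(\theta)-y_h(\theta')\|\le2L\|\Delta_h\|+|\theta-\theta'|\le\Gamma|\theta-\theta'|.$$

(ii) Now let $\Delta_t=x_t(v,0)-\bar x_t$ and $B_t=\partial_v\Psi_t(\bar x_t,0)$. Taylor's theorem gives $\Delta_{t+1}=A_t\Delta_t+B_tv_t+\varrho_t$ with $\|\varrho_t\|\le5L^3(5L\Lambda|v|)^2$. Also, $y_h(v,0)-\bar y_h$ is within $L\|\Delta_h\|^2$ of $G_h(\bar x_h)\Delta_h+(0,v_h)$.

Define $R_hv_h=(0,v_h)$ and $R_t=G_h(\bar x_h)A_{h-1}\cdots A_{t+1}B_t$ for $t<h$. Then
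$$\Big\|y_h(v,0)-\bar y_h-\sum_{t\le h}R_tv_t\Big\|\le(250L^6\Lambda^3+16L^3\Lambda^2)|v|^2\le\Gamma^3|v|^2.$$
Take $E_t=\nabla\varphi(\bar y_h)R_t$, whose norm is at most $\kappa_{h-t}$. By (i), the total remainder is at most $(2L\Gamma^3+L\Gamma^2)|v|^2\le\Gamma^4|v|^2$. ∎

### A.2 Proof of Lemma 4.1

The policy $\pi^\circ$ fits the demonstrations, so it remains to prove stability. The trajectory of $(\pi^\circ,f^\circ)$ is a perturbed trajectory of $(\pi^E,f^\star)$ with $|\theta|\le\sigma$. By Lemma A.1(i), it stays within $\Gamma\sigma$ of $y^E$.

Suppose $\|\varphi\|_\infty\le\sigma$ and $\nabla\varphi$ is $2L$-Lipschitz. Taylor's theorem gives $t\|\nabla\varphi\|\le2\sigma+Lt^2$ for all $t>0$, so $\|\nabla\varphi\|\le3\sqrt{L\sigma}$. Apply this to $f^\circ_h-f^\star_h$ and to $\pi^\circ_h-\pi^E_h$. Along the two trajectories, corresponding Jacobians then differ by at most $3\sqrt{L\sigma}+L\Gamma\sigma\le4\sqrt{L\sigma}$. The closed-loop Jacobians therefore differ by at most
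$$12L^{3/2}\sqrt\sigma\le1/\Lambda=(\bar\rho-\rho)/C.$$
Expanding a product of $n$ consecutive closed-loop Jacobians of $(\pi^\circ,f^\circ)$ around the expert's bounds its norm by
$$\sum_{j=0}^n\binom njC^{j+1}\rho^{n-j}\Lambda^{-j}=C\bar\rho^{\,n}.\qquad∎$$

### A.3 Proof of Lemma 4.3

Let $\alpha=|\xi+e|\le2\Gamma^{-8}$. At any step, the bound $\|y_h-y_h^E\|\le\Gamma\alpha$ implies $\|v_h\|\le2L\Gamma\alpha\le\Gamma^2\alpha/4$. It therefore suffices to prove the first bound, which we do by induction on $h\le T$.

Suppose it holds at all $t<h$. For each such $t$, we have $y_t=y^E_t(v)$, and $f$ is valid at $t$. By Lemma A.1(ii) for the expert, block $j$ of $\nabla\phi^f_t(0)$ has norm at most $\min\{\Gamma^{-6},\kappa_{t-j}\}\le\Gamma^{-3}\sqrt{\kappa_{t-j}}$. By (1), these norms sum to at most $\Gamma^{-2}$. Hence
$$\|\phi^f_t(v)-\phi^f_t(0)\|\le\Gamma^{-2}\cdot\frac{\Gamma^2\alpha}4+\Gamma^4\Big(\frac{\Gamma^2\alpha}4\Big)^2\le\alpha.$$

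Up to step $h$, both $y$ and $y^E$ are perturbed trajectories of $(\pi,f)$. Their perturbations are $(\xi,-\phi^f(v))$ and $(-e,-\phi^f(0))$, respectively. Each has size at most $\Gamma^{-3}+\alpha\le\Gamma^{-2}$, and they differ by at most $\alpha$. Lemma A.1(i) for $(\pi,f)$ gives $\|y_h-y^E_h\|\le\Gamma\alpha$. ∎

### A.4 Proof of Lemma 4.4

For $s=0$, the model $f^\circ$ always passes, and a single exposure removes a model. Let $s>0$ and fix $g$.

Each term of $S(g,f^\circ)$ is at least $3\eta/2-\eta+\langle w_h,a\rangle$, where the unit vector $a$ is determined before $w_h$. Let $n$ be the current number of terms, and set $t=\eta/(2s^2)$. The process $\exp(-t\sum\langle w_h,a\rangle-t^2s^2n/2)$ is a nonnegative supermartingale. By Ville's inequality and a union bound, with probability at least $1-\delta$,
$$S(g,f^\circ)\ge n\eta/4-2s^2\ell/\eta\quad\text{for all }g\text{ and at all times.}$$
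Since $S(f^\circ,g)=-S(g,f^\circ)$, the model $f^\circ$ always passes. Any $g$ that passes has $n\le16s^2\ell/\eta^2=\beta-1$. Each episode that exposes $g$ increases $n$ by at least one, which proves the claim. ∎

### A.5 Proof of Theorem 4.5

Let $T=T_g(z)$ and truncate all sequences at $T$. Since $T\le T_f(z)$, Lemma 4.3 applies.

*Step 1: probing $\pi$ is equivalent to probing the expert.* Define $\Xi_h(v)=u^E_h(v)-\pi_h(x^E_h(v))$. Running $\pi$ with the probe $\Xi(v)$ produces exactly the trajectory $y^E(v)$, and $\Xi(0)=-e$. Apply Lemma A.1(ii) to the expert and the maps $(x,u)\mapsto u-\pi_h(x)$. We obtain a square, block lower triangular matrix $U$ with $\|U_{h,t}\|\le\kappa_{h-t}$ and
$$|\Xi(v)+e-Uv|\le\Gamma^4|v|^2\qquad\text{for }|v|\le\Gamma^{-2}.\tag{2}$$
Summing over block diagonals and using (1) gives $\|U\|\le\Gamma^2$.

For small $v$, we have $|\Xi(v)|\le\Gamma^{-8}$, so Lemma 4.3 gives $|v|\le\Gamma^2|\Xi(v)+e|$. Scaling $v$ to zero in (2) yields $|v|\le\Gamma^2|Uv|$ for all $v$. In particular, $U$ is invertible.

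*Step 2: the error of $g$ is nearly affine in the probe.* Let $b=\phi^g_T(0)$, $E=\nabla\phi^g_T(0)$ and $M=EU^{-1}$. Lemma A.1(ii) and (1) give $\|Ev\|\le\Gamma^2|v|$. By Step 1, $\|Mv\|\le\Gamma^4|v|$ for all $v$.

Now let $v_h=u_h-\pi^E_h(x_h)$ in the probed episode. Then $\xi=\Xi(v)$, and Lemma 4.3 gives $|v|\le\Gamma^2\sigma/2$. Writing $Ev=MUv$ and using (2) and Lemma A.1(ii), we get
$$\|\phi^g_T(v)-(b+Me+M\xi)\|\le(\Gamma^4+\Gamma^8)|v|^2\le\Gamma^{12}\sigma^2/2\le\eta/2.\tag{3}$$

*Step 3: the affine part is large.* The model $g$ is not valid at $T$, so one of two cases holds.

- If $\|E\|>\Gamma^{-6}$, then $\|M\|\ge\|E\|/\|U\|>\Gamma^{-8}$. For some unit vector $a$, the variance of $\langle a,M\xi\rangle$ is then at least $\Gamma^{-16}\sigma^2/m=\Gamma^2\eta^2$.
- If $\|b\|>\Gamma^{-3}$, then $\|b+Me\|\ge\Gamma^{-3}-\Gamma^4\sigma\ge\Gamma\eta$. Let $a$ be the direction of $b+Me$.

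In both cases, $Z=\langle a,b+Me+M\xi\rangle$ satisfies $\mathbb EZ^2\ge\Gamma^2\eta^2$. It is a constant plus a Rademacher sum, so $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. The Paley–Zygmund inequality applied to $Z^2$ gives $|Z|\ge\Gamma\eta/2$ with probability at least $3/16$. On this event, (3) gives
$$\|g_T(y_T)-f_T^\star(y_T)\|\ge(\Gamma-1)\eta/2\ge4\eta.\qquad∎$$

### A.6 Proof of Theorem 4.6

Write $\mathbb E_k$ for expectation given the history before episode $k$. For adapted variables $X_k\in[0,1]$, we have $\mathbb E_k\exp(-X_k)\le\exp(-\mathbb E_kX_k/2)$. By Ville's inequality, with probability at least $1-\delta'$,
$$\sum_{k\le n}\mathbb E_kX_k\le2\sum_{k\le n}X_k+2\log(1/\delta')\quad\text{for all }n.\tag{4}$$
If the algorithm stops early, set all later variables to zero. On the event of Lemma 4.4, which we use below, it does not stop early.

*Cumulative failure.* Let $X_k$ be the fraction of $\mathcal F_k$ that episode $k$ exposes. At a given $z$, let $q$ and $b$ be the fractions of $\mathcal F_k$ whose pairs are unsuccessful and unfaithful, respectively. A fraction $q-b$ is then faithful with validity time below $H$.

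Draw $f$ and $g$ independently and uniformly from $\mathcal F_k$. The hypotheses of Theorem 4.5 hold if $g$ lies in this last group and $f$ is successful. If both lie in this group, they hold with probability at least $1/2$, by symmetry. Their total probability is therefore at least
$$(q-b)(1-q)+\tfrac12(q-b)^2\ge\tfrac12(q-b)(1-b)\ge\tfrac12(q-2b).$$
Averaging over $z$ gives $\mathbb E_kX_k\ge(q_k-2p)/12$.

List the models of $\mathcal F_1$ in decreasing order of the last round in which they are active. Whenever the $j$-th model is active, $|\mathcal F_k|\ge j$. By Lemma 4.4, it contributes at most $\beta/j$ to $\sum_kX_k$. Thus $\sum_kX_k\le\beta\ell$, and (4) with $\delta'=\delta$ gives
$$\sum_kq_k\le2pK+12(2\beta\ell+2\ell)\le2pK+48\beta\ell.$$

*Surviving models.* Fix $g\in\mathcal F$. By Theorem 4.5, episode $k$ exposes $g$ with conditional probability at least $(\nu(T_g<H)-q_k)/6$. Apply (4) to the exposure indicators with $\delta'=\delta/|\mathcal F|$, and take a union bound over $g$. Any $g\in\mathcal F_{K+1}$ has been exposed at most $\beta$ times, so
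$$K\,\nu(T_g<H)\le\sum_kq_k+6(2\beta+2\ell)\le2pK+72\beta\ell.\qquad∎$$

### A.7 Proof of Proposition 4.9

We may assume $K\ge6H$, since otherwise the bound is trivial. Work on the demonstration event from the proof of Theorem 4.7 and on the event of Lemma 4.4.

Let $f^{(j)}$ be the model used in round $j$. Let $I_j(g,z)$ indicate that the pair of round $j$ and the model $g$ satisfy the hypotheses of Theorem 4.5 at $z$. By that theorem, (4) and a union bound, with probability at least $1-\delta$,
$$\sum_{j<k}\mathbb E_{z\sim\nu}I_j(g,z)\le24\beta\ell=:B\qquad\text{for all }k\le K+1\text{ and }g\in\mathcal F_k.\tag{5}$$

Let $n(z)$ count the rounds whose pair is faithful but unsuccessful at $z$. Suppose $n(z)\ge K/3$. By convexity, at least $n^2/(2H)-n/2\ge K^2/(36H)$ pairs $j<k$ of these rounds have equal validity times. Each such pair has $I_j(f^{(k)},z)=1$. Summing (5) over $k$ with $g=f^{(k)}$ gives $\nu(n\ge K/3)\le36HB/K$.

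By Markov's inequality, the set of $z$ with at least $K/3$ unfaithful rounds has measure at most $3p$. At every remaining $z$, at least $K/3$ rounds are successful. For $g\in\mathcal F_{K+1}$, (5) now gives
$$\nu(T_g<H)\le3p+36HB/K+3B/K.$$
We conclude with Lemma 4.3, as in the proof of Theorem 4.7. ∎

### A.8 Proofs of Theorem 4.10 and Proposition 4.11

It suffices to prove the bound for each of the three terms separately. The state $(c,a,b)$ consists of a label, an error and a flag. The set $\mathcal Z$ consists of the initial states $(c,0,0)$ with integer $c$, and zero noise. The label evolves by $c\mapsto c-\sin(2\pi c)/(2\pi)$. This map fixes every integer and has derivative zero there.

We extend bounded functions of integer labels to $\mathbb R$ using disjoint translates of a fixed smooth bump that equals one near zero. Fix two further $C^\infty$ functions. The first, $\chi$, has compact support and satisfies $\chi(a)=a$ on $[-1,1]$. The second, $\psi:\mathbb R\to[0,1]$, vanishes on $[-\frac12,\frac12]$ and equals one outside $(-1,1)$.

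*The interaction term.* Let $n=\lfloor D/(\lambda\log(8\lambda))\rfloor$ and $\mu=\min\{1/n,1/(4K)\}$. Take $n$ groups of $4N_E+1$ labels. Each group has probability $\mu$, spread uniformly over its labels. The remaining mass goes to one extra label at which all parameters are zero.

Each label in a group has a sign $\omega(c)$. Each group has gains $\gamma_2,\dots,\gamma_{\lambda+1}$ in the grid $\{48j/I:j\in[I]\}$, where $I=8\lambda$. Define
$$\pi^E_1=\epsilon\,\omega(c),\qquad \pi^E_h=-\gamma_h(c)\chi(a)\ \ (2\le h\le\lambda+1),\qquad\pi^E_h=0\ \ (h>\lambda+1),$$
$$a_{h+1}=u_h-\pi^E_h(x_h),\qquad b_{h+1}=\psi(a_h)+\psi(b_h).$$
All maps are smooth with an absolute constant $L$. The expert keeps $a=b=0$, and its closed-loop Jacobians vanish. Let $\Pi$ and $\mathcal F$ consist of the policies and dynamics with $\omega\equiv0$ and arbitrary gains. Both classes have size $I^{\lambda n}\le e^D$ and approximation error at most $\epsilon\le\eta$.

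Draw all signs and gains independently and uniformly, and consider one test episode of the returned policy. With probability at least $n\mu/2$, its label lies in a group absent from the $K$ episodes and is itself absent from the demonstrations. Condition on any realization of all labels with this property. Demonstrations have $a\equiv0$ and so reveal no gains. Hence the sign and the gains of the test label are independent of the returned policy.

With probability at least $1/2$, we have $|a_2|=|u_1-\epsilon\omega(c)|\ge\epsilon$. Condition on this as well. For $2\le h\le\lambda+1$, put $Z_h=|\gamma_h+u_h/a_h|$ if $0<|a_h|<1$, so that $|a_{h+1}|=Z_h|a_h|$. Otherwise put $Z_h=\gamma_h$.

Given the past, $Z_h$ is the distance from a fixed point to a uniform grid point. Thus $Z_h<48/I$ with probability at most $2/I$. Let $\tilde Z_h=\max\{Z_h,48/I\}$. The $j$-th nearest grid point is at distance at least $24(j-1)/I$, so it gives $\tilde Z_h\ge16j/I$. Consequently,
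$$\mathbb E\big[\tilde Z_h^{-1/2}\mid\text{past}\big]\le\frac1I\sum_{j=1}^I\sqrt{\frac I{16j}}\le\frac12.$$
By Markov's inequality, $\prod_h\tilde Z_h<1/\epsilon$ with probability at most $2^{-\lambda}\epsilon^{-1/2}\le1/4$. Also, $Z_h\ne\tilde Z_h$ for some $h$ with probability at most $2\lambda/I=1/4$.

With probability at least $1/2$, therefore, $|a_h|\ge1$ for some $h\le\lambda+2$. The flag is then at least one at all later steps, of which there are at least $H/2$. The reward $1-\min\{1,|b|\}$ gives an expected gap of at least
$$\frac{Hn\mu}{16}=\frac H{16}\min\Big\{1,\frac n{4K}\Big\}.$$
This holds on average over the instances, and hence for one of them.

*The other two terms.* Keep the label dynamics and set $a_{h+1}=b_{h+1}=0$. These dynamics are known, so interaction is uninformative. Take $n$ labels of probability $\min\{1/n,1/(2N_E)\}$ each, and one extra label as before. Let the expert always play $\alpha\,\omega(c)$, with uniform signs and an amplitude $\alpha\le1$.

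Use the reward $1-\min\{1,|u-\alpha\omega(c)|\}/(2L)$. At a label absent from the demonstrations, any action loses at least $\alpha/(4L)$ on average over the sign. The expected gap is thus $\Omega(H\alpha\min\{1,n/N_E\})$. For the demonstration term, take $\alpha=1$, $n=\lfloor D\rfloor$, and let $\Pi$ contain all sign patterns. For the approximation term, take $\alpha=\epsilon$, $n=2N_E+1$ and $\Pi=\{0\}$. ∎

*Proof of Proposition 4.11.* Use the first construction with $W$ in place of $K$, and let $\pi^f$ have the same gains as $f$. The set of models that pass the test is a product over groups. For a group absent from the last $W$ episodes, the sampled gains are therefore uniform and independent of the true parameters. The calculation above applies unchanged. ∎

### A.9 Proof of Theorem 4.12

By a volume argument, the unit ball of $\mathbb R^m$ contains a set $\Theta$ of $2^m$ points at pairwise distance at least $1/2$. The state is $(c,a)$. Initially $a=0$ and $c$ is uniform on $4(N_E+K)+1$ integers, and afterwards $c=0$. Fix a unit vector $\mathbf n$. For $\vartheta\in\Theta$ and signs $\omega$, define
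$$\pi^E_1=\epsilon\,\omega(c)\,\mathbf n,\qquad a_2=\min\{1,\|u_1-\pi^E_1(x_1)\|\},$$
$$\pi^E_h=\min\{1,|a|\}\,\vartheta,\qquad a_{h+1}=\min\{1,\ 2|a_h|,\ 8\|u_h-\pi^E_h(x_h)\|\}\qquad(h\ge2).$$
The classes consist of the instances with $\omega\equiv0$. The three listed properties are immediate.

Draw $\vartheta$ and $\omega$ uniformly. The demonstrations do not depend on $\vartheta$. Compare the true system with the system in which $a_{h+1}=\min\{1,2a_h\}$ for $h\ge2$. The two agree at a step unless $\|u_h-a_h\vartheta\|<a_h/4$, which holds for at most one $\vartheta\in\Theta$. They therefore agree on all $K$ episodes and one test episode, except with probability at most $(K+1)H2^{-m}\le1/8$.

In the comparison system, the test label is new and $a_2\ge\epsilon$ with probability at least $3/8$. In that case $a_h=1$ for all $h\ge\lambda+2$. The same happens in the true system with probability at least $1/4$. The reward $1-\min\{1,|a|\}$ gives an expected gap of at least $H/8$. ∎

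## B Extension to Lipschitz Systems without a Model Class

We now drop both smoothness and the model class, and assume global stability instead. The algorithm is adversarial, with rewards $-\|u-\pi'(x)\|$ built from the policies $\pi'$ that fit the demonstrations. It combines the disagreement costs of Brantley et al. (2020) with the forward min-max training of Sun et al. (2019). In this appendix, $O(\cdot)$ hides constants that depend only on $L$, $C$ and $\rho$.

**Theorem B.1.** Let $\pi^E$ and all policies in the finite class $\Pi$ be $L$-Lipschitz with values in the unit ball. Let some $\pi^\circ\in\Pi$ satisfy $\|\pi^\circ-\pi^E\|_\infty\le\epsilon$, where $0<\epsilon\le1/2$. Suppose that, for every $z$ and every action sequence,
$$\|x_h-x^E_h\|\le CD_h,\qquad\text{where }D_1=0\text{ and }D_{h+1}=\rho D_h+\|u_h-\pi^E_h(x_h)\|.$$
Then there is an algorithm that uses
$$K=\big(2^m\log(2/\epsilon)\big)^{O(1)}\cdot\frac{H\log(2H|\Pi|/\delta)}{\epsilon^2}$$
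episodes and, with probability at least $1-2\delta$, returns a policy with gap at most $H\cdot O\big(\epsilon+\log(|\Pi|/\delta)/N_E\big)$.

The stability hypothesis follows from the closed-loop incremental stability assumed by Simchowitz et al. (2025). It also holds for the instances of Theorem 4.12, so the exponential dependence on $m$ is necessary.

*Proof.* Let $V$ be the set of policies that fit the demonstrations to within $\epsilon$. It contains $\pi^\circ$. Set $\bar\epsilon=\epsilon+2\log(|\Pi|/\delta)/N_E$. As in the proof of Theorem 4.7, with probability at least $1-\delta$ every $\pi\in V$ has $\mathbb E|e|\le\bar\epsilon$. Under any behavior policy, it follows that
$$\mathbb E\|\pi_h(x_h)-\pi^E_h(x_h)\|\le2LC\,\mathbb ED_h+\bar\epsilon\qquad\text{for all }\pi\in V.\tag{6}$$

*Quantization.* Let $\gamma=(1-\rho)/(4LC)$. For $0\le j\le\lceil\log_2(2/\epsilon)\rceil$, take a $\gamma2^{-j}$-net of the ball of radius $2^{1-j}$, with at most $(5/\gamma)^m$ points. Let $Q$ be the union of these nets. Every $a$ with $\|a\|\le2$ has a nearest point $\mathsf q(a)\in Q$ within distance $\gamma\max\{\|a\|,\epsilon\}$. Fix $\pi^{\mathrm{ref}}\in V$, and for $\pi\in V$ define
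$$\tilde\pi_h(x)=\pi^{\mathrm{ref}}_h(x)+\mathsf q\big(\pi_h(x)-\pi^{\mathrm{ref}}_h(x)\big).$$

*Algorithm.* Choose an integer $\tau=O(1)$ with $4LC\tau\bar\rho^{\,\tau-1}\le1/2$. Split $[H]$ into consecutive blocks of length $\tau$, allowing the first to be shorter. We learn the blocks in order. For the block $h_0,\dots,h_1$, define
$$\Phi(\pi,\pi')=\mathbb E\sum_{h=h_0}^{h_1}\rho^{h_1-h}\,\|u_h-\pi'_h(x_h)\|,$$
where the agent follows the learned policy before $h_0$ and follows $\tilde\pi$ inside the block.

To estimate $\Phi$, run episodes that follow the learned policy before $h_0$ and then add independent uniform elements of $Q$ to $\pi^{\mathrm{ref}}$. Give an episode weight $|Q|^{h_1-h_0+1}$ if all its actions in the block agree with $\tilde\pi$, and weight zero otherwise. The weighted cost is unbiased and is at most $4\tau|Q|^\tau$.

By Hoeffding's inequality, $O(|Q|^{2\tau}\epsilon^{-2}\log(2H|\Pi|/\delta))$ episodes per block make all estimates $\hat\Phi$, in all blocks, accurate to within $\epsilon$ with probability at least $1-\delta$. On the block, we adopt the quantized version of
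$$\hat\pi\in\arg\min_{\pi\in V}\ \max_{\pi'\in V}\ \hat\Phi(\pi,\pi').$$

*Analysis.* Let $\Delta=\mathbb ED_{h_0}$. Pointwise, we have $\|\tilde\pi^\circ_h-\pi^E_h\|\le\gamma\|\pi^{\mathrm{ref}}_h-\pi^E_h\|+3\epsilon$. If the agent follows $\tilde\pi^\circ$ in the block, (6) therefore gives, for every $\pi'\in V$,
$$\mathbb ED_{h+1}\le\bar\rho\,\mathbb ED_h+4\bar\epsilon,\qquad \mathbb E\|u_h-\pi'_h(x_h)\|\le3LC\,\mathbb ED_h+5\bar\epsilon.$$
Hence $\max_{\pi'}\Phi(\pi^\circ,\pi')\le3LC\tau\bar\rho^{\,\tau-1}\Delta+O(\bar\epsilon)$. This also holds for a shorter first block, where $\Delta=0$.

By the choice of $\hat\pi$, the value $\Phi(\hat\pi,\pi^\circ)$ exceeds this maximum by at most $2\epsilon$. Under the adopted policy,
$$\mathbb ED_{h_1+1}\le\rho^\tau\Delta+\Phi(\hat\pi,\pi^\circ)+\frac{\epsilon}{1-\rho}\le\frac\Delta2+O(\bar\epsilon).$$
By induction, $\mathbb ED_h=O(\bar\epsilon)$ at every block boundary. Inside a block, $D_h\le\rho^{-\tau}D_{h_1+1}$, so the same bound holds at every step. Finally, $\|y_h-y^E_h\|\le2LCD_h+D_{h+1}$. Taking expectations and summing over $h$ bounds the gap. ∎
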